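# Tight Conditional Bounds for Computing Maximum Weighted k-Families and k-Cofamilies for All k

Claude

*Autonomous unpublished manuscript*

## Abstract

For one value of $k$, a maximum weighted k-family or k-cofamily of a sparsely represented poset can be found in almost linear time. We study the cost of finding the optimal weights for all $k$. For a poset of fixed dimension, given by coordinates, with $n$ elements and polynomially bounded total weight $W$, repeated flow computations take $n^{1+o(1)}\min(n,\sqrt W)$ time. We prove matching lower bounds under standard hypotheses.

Under the Strong Exponential Time Hypothesis, weighted k-families need $n^{2-o(1)}$ time in dimension three. Under the same hypothesis, for every $\varepsilon>0$, time $O(n^{2-\varepsilon})$ is already impossible at some constant width. Under the hypothesis that short directed cycles need quadratic time, weighted k-cofamilies need $n^{2-o(1)}$ time in interval orders of dimension three, and the unweighted Greene-Kleitman partition needs $n^{3/2-o(1)}$ time in dimension four. For unit weights in dimension three we give a reduction from triangle detection. Dimension two remains open.

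## 1. Introduction

Let $P$ be a poset with $n$ elements and positive integer weights $w(p)$ of sum $W$. Throughout, $W\le n^{O(1)}$. A subset of $P$ is a *k-family* if $k$ antichains cover it, and a *k-cofamily* if $k$ chains cover it. We write $d_k$ and $\hat d_k$ for their maximum weights. We call $(d_1,\dots,d_n)$ the *family sequence* and $(\hat d_1,\dots,\hat d_n)$ the *cofamily sequence*, and put $d_0=\hat d_0=0$. The central theorem of the subject concerns these sequences as a whole [GrKl76, Gr76].

**Theorem 1.1** (Greene and Kleitman; Greene) For unit weights, the differences $d_k-d_{k-1}$ and the differences $\hat d_k-\hat d_{k-1}$ form conjugate partitions of $n$.

Either partition is called the *Greene-Kleitman partition*. A poset of *dimension $D$* will always be given as a set of distinct points of $\mathbb Z^D$, ordered coordinatewise. For $D=2$ the partition is the Robinson-Schensted shape of a permutation, which can be computed in $O(n^{3/2})$ time [Ti22].

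Frank [Fr80] derived Theorem 1.1 from minimum cost flows. Cong [Co93] extended the min-max theorems to weights. For a poset with $m$ related pairs, he computed a maximum weighted k-family in $O(kmn\log(n^2/m))$ time and a maximum weighted k-cofamily in $O(n^2\log n+mn)$ time. Both algorithms advance one value of $k$ at a time, so a complete run yields a whole sequence. Almost linear flow algorithms [CKL+22, BCK+23] have since settled the problem for a single $k$; see Kogan and Parter [KoPa24] and Cáceres et al. [CGJT25]. These algorithms give one term of a sequence per call. One might hope to obtain all terms for the price of one, as happens for parametric minimum cuts [GGT89].

We show that this is impossible under the following hypotheses. Both are understood to cover randomized algorithms.

**SETH.** We use the Strong Exponential Time Hypothesis only through this consequence [IPZ01, Wi05]. For every $\varepsilon>0$ there is a constant $\kappa$ such that, given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^L$ with $L=\lceil\kappa\log N\rceil$, one cannot decide in $O(N^{2-\varepsilon})$ time whether some $u_a$ is orthogonal to some $v_j$.

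**Cycle Hypothesis** [AHR+19]. For every $\varepsilon>0$ there is an $r$ such that a directed cycle of length $r$ in a graph with $m$ arcs cannot be detected in $O(m^{2-\varepsilon})$ time.

Our results are as follows. In each row, Section 2 attains the stated time up to a factor $n^{o(1)}$, and the stated hypothesis excludes every smaller exponent.

| Sequence | Input | Time | Hypothesis |
|---|---|---|---|
| family | dimension 3, weighted | $n^2$ | SETH |
| cofamily | interval order of dimension 3, weighted | $n^2$ | Cycle |
| cofamily | dimension 4, $W\le n^\gamma$, $1<\gamma\le2$ | $n^{1+\gamma/2}$ | Cycle |
| either | dimension 4, unit weights | $n^{3/2}$ | Cycle |

Under SETH we also exclude time $f(\text{width})\,n^{2-\varepsilon}$ for the weighted family sequence, for every function $f$. Finally, we reduce triangle detection to the unit weight problem in dimension three, and to the problems for explicitly given posets.

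We know of no earlier polynomial lower bound for these sequences in fixed dimension. The closest result is that of Moschetti, Polak and Schmidt [MPS26], who give a conditional quadratic bound for one maximum antichain in dimension $\Theta(\log n)$. Such a bound for one $k$ cannot hold in fixed dimension. Our device for retiring old queries in Section 3 is a static relative of one used for incremental matching [KPP16, Da16]. Lower bounds from SETH for flows between many terminal pairs appear in [KrTr18].

## 2. Computing the Two Sequences

This section assembles the upper bound from known tools.

We use the two expansions of [Co93]. Replacing every element $p$ by a chain of $w(p)$ unit elements preserves every $\hat d_k$. Replacing it by an antichain of $w(p)$ unit elements preserves every $d_k$.

The chain expansion also preserves dimension. First replace the coordinates by ranks, breaking ties by one fixed linear extension. Then replace $p$ by the points $Wp+(j,\dots,j)$ for $0\le j<w(p)$.

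Form a network with a source, a sink, and nodes $p^-,p^+$ for every element $p$. It has uncapacitated arcs of profit zero from the source to $p^-$, from $p^-$ to $p^+$, and from $p^+$ to the sink. It has a route of such arcs from $p^+$ to $q^-$ exactly when $p<q$. In dimension $D$, the comparable pairs are covered by complete bipartite graphs with $O(n\log^D n)$ vertices in total [Be80]. One auxiliary node for each of these graphs supplies the routes.

Add a second arc from $p^-$ to $p^+$, in one of two ways.

* If it has capacity 1 and profit $w(p)$, the maximum profit $F(x)$ of a flow of integer value $x$ is $\hat d_x$.
* If it has capacity $w(p)$ and profit 1, the maximum profit $G(x)$ is the number $\hat d_x$ of the antichain expansion. Theorem 1.1 then gives $d_k=\sum_{x\ge1}\min(k,\,G(x)-G(x-1))$.

The increments of $F$, and those of $G$, are nonincreasing nonnegative integers with sum $W$. So they take at most $\sqrt{2W}$ distinct positive values. They also take at most $n$ such values, because $F(n)=W$ and $G(1)\le n$. Binary search locates each run of equal increments with $O(\log W)$ flow computations. Each computation takes almost linear time [BCK+23]. This proves:

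**Theorem 2.1** In fixed dimension, both sequences can be computed in $n^{1+o(1)}\min(n,\sqrt W)$ time. For a poset generated by an acyclic graph with $m$ arcs, they can be computed in $(n+m)^{1+o(1)}\min(n,\sqrt W)$ time.

## 3. Guarded Posets

We now make every other term of a cofamily sequence answer its own reachability question.

A *layering* of $P$ is a partition into levels, indexed by consecutive integers, such that $p<q$ implies that $q$ has a higher level than $p$. A chain is *full* if it meets every level. Take the $k$ heaviest elements of each level, or the entire level if it has fewer, and let $b_k$ be their total weight. A chain meets a level at most once, which gives:

**Lemma 3.1** We have $\hat d_k\le b_k$. Equality holds if and only if some $k$ disjoint chains cover, in every level $X$, a heaviest subset of size $\min(k,|X|)$.

A layered poset is *guarded with $q$ queries* if its lowest level is $\{s_a,s'_a:1\le a\le q\}$, its highest level is $\{t_a,t'_a:1\le a\le q\}$, and the following hold.

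(G1) There are $2q$ disjoint full chains, called *guards*, which run from $s_a$ to $t'_a$ and from $s'_a$ to $t_a$ for $1\le a\le q$.

(G2) Every full chain ending at $t'_a$ starts at $s_a$. Every full chain starting at $s'_a$ ends at $t_a$.

An *$a$-linkage* is a set of $2a-1$ disjoint full chains whose sets of first and last elements are

$$\{s_1,s'_1,\dots,s_{a-1},s'_{a-1},s_a\}\quad\text{and}\quad\{t_1,t'_1,\dots,t_{a-1},t'_{a-1},t_a\}.$$

**Lemma 3.2** A guarded poset has an $a$-linkage if and only if it has a full chain from $s_a$ to $t_a$.

*Proof.* Take an $a$-linkage. For every $b<a$, (G2) shows that it joins $s_b$ to $t'_b$ and $s'_b$ to $t_b$. Its remaining chain therefore joins $s_a$ to $t_a$.

Conversely, let $Q$ be a full chain from $s_a$ to $t_a$, and let $b<a$. If $Q$ met the guard from $s_b$, splicing at a common element would give a full chain from $s_a$ to $t'_b$. If $Q$ met the guard from $s'_b$, splicing would give one from $s'_b$ to $t_a$. Both contradict (G2). So $Q$ and the guards of index less than $a$ form an $a$-linkage. ∎

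Put

$$\alpha_a=2(q-a)+2,\qquad \beta_a=2(q-a)+1. \tag{3.1}$$

The *standard weights* are $\alpha_a$ on $s_a$ and $t_a$, $\beta_a$ on $s'_a$ and $t'_a$, and 1 elsewhere. Their sum is at most $n+2q(2q+1)$.

Every level has at least $2q$ elements. In the two extreme levels, the unique heaviest subsets of size $2a-1$ are the end sets of an $a$-linkage. The two lemmas therefore give:

**Theorem 3.3** In a guarded poset with standard weights, $\hat d_{2a-1}=b_{2a-1}$ if and only if there is a full chain from $s_a$ to $t_a$.

## 4. Lower Bounds for the Cofamily Sequence

### 4.1. Reduction from Directed Cycles

Suppose we seek a directed cycle of constant length $r\ge3$. Following the color-coding method [AYZ95], color the vertices at random with $\mathbb Z_r$, and keep only the arcs from a color $i$ to color $i+1$. Split the class of color 0 into a first layer and a last layer. A fixed $r$-cycle survives with probability at least $r^{-r}$.

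It thus suffices to solve the following problem. We have layers $U_0,\dots,U_r$ and $m$ arcs, each going from one layer to the next. We also have at most $m$ disjoint pairs $(x,y)\in U_0\times U_r$. We must decide whether $x$ reaches $y$ for some pair. We may assume that there are $O(m)$ nodes and no parallel arcs.

Take a batch of $q\le m$ pairs $(x_a,y_a)$. Add a layer $U_{-1}$ consisting of a source and a layer $U_{r+1}$ consisting of a sink. For each $a$, add:

* new nodes $y'_a\in U_0$ and $x'_a\in U_r$;
* paths from $x_a$ to $x'_a$ and from $y'_a$ to $y_a$, with a new interior node in every intermediate layer;
* arcs $s_a,s'_a$ from the source to $x_a,y'_a$, respectively;
* arcs $t_a,t'_a$ from $y_a,x'_a$, respectively, to the sink.

The elements of our posets are the $n=m+(2r+4)q$ arcs of this graph. An arc from $U_{i-1}$ to $U_i$ has level $i$. Every arc $e$ has one endpoint $e^0$ in an even layer and one endpoint $e^1$ in an odd layer. Give the nodes of each layer distinct numbers $\nu(u)\in\{1,\dots,M\}$, where $M=O(m)$.

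**Dimension four.** For $u\in U_i$, put $\varphi(u)=(iM+\nu(u),\,iM-\nu(u))$. Distinct nodes of one layer receive incomparable points. Every node of a later layer receives a point that is larger in both coordinates.

Let $P_4$ consist of the points $(\varphi(e^0),\varphi(e^1))$. Compare the endpoints of two arcs $e,f$ that have equal parity. We find that $e<f$ in exactly two cases:

* $f$ is at least two levels above $e$;
* $f$ is one level above $e$, and the head of $e$ is the tail of $f$.

Thus the full chains of $P_4$ are the paths from source to sink. The added paths supply the guards. Condition (G2) holds because there is only one way to trace a path backward from $t'_a$, and only one way to trace it forward from $s'_a$. A path from $s_a$ to $t_a$ cannot use an added path. With standard weights $w$, Theorem 3.3 gives

$$\hat d_{2a-1}(P_4)=b_{2a-1}\iff x_a\text{ reaches }y_a\text{ in the given graph}. \tag{4.1}$$

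**Dimension three.** For $u\in U_i$, put $\psi(u)=iM+\nu(u)$. Let $P_3$ contain, for each arc $e$ of level $i$, the point

$$\big(\psi(e^0),\ \psi(e^1),\ 2iM-\nu(e^0)-\nu(e^1)\big).$$

Points of one level are distinct and have the same coordinate sum, so they form an antichain. The third coordinate increases from each level to the next. Comparing the first two coordinates now shows that

$$e<f\iff\psi(\text{head of }e)\le\psi(\text{tail of }f).$$

Hence $P_3$ is the interval order of the intervals $[\psi(\text{tail of }e),\psi(\text{head of }e))$.

Let $|e|$ be the length of this interval, and let $\ell=\psi(\text{sink})-\psi(\text{source})$. Let $\Lambda$ be one more than the total standard weight. Give $e$ the weight $w(e)+\Lambda|e|$.

A chain has total length at most $\ell$, with equality exactly when it is a path from source to sink. So $k$ disjoint chains that are not all such paths weigh less than $k\Lambda\ell$. If they are all such paths, they weigh $k\Lambda\ell$ plus their weight in $P_4$. For $k=2a-1$, with $b_k$ taken in $P_4$, it follows that

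$$\hat d_k(P_3)\ge k\Lambda\ell+b_k\iff \hat d_k(P_4)=b_k. \tag{4.2}$$

**Theorem 4.1** Assume the Cycle Hypothesis, and let $\varepsilon>0$. No algorithm computes:

(1) the Greene-Kleitman partition in dimension four in $O(n^{3/2-\varepsilon})$ time;

(2) for fixed $1<\gamma\le2$, the cofamily sequence in dimension four with $W\le n^\gamma$ in $O(n^{1+\gamma/2-\varepsilon})$ time;

(3) the cofamily sequence of an interval order of dimension three with $W\le n^5$ in $O(n^{2-\varepsilon})$ time, even given both the intervals and the coordinates.

*Proof.* We may assume $\varepsilon<1/2$. In each case we solve the layered problem in $O(m^{2-\varepsilon})$ time for every fixed $r$. A logarithmic factor for error reduction does not affect the contradiction. Note that $m\le n=O(m)$.

(1) Use batches of at most $\lceil\sqrt m\rceil$ pairs. Then $P_4$ has total weight $O(m)$, so its chain expansion has $O(m)$ elements and dimension four. By (4.1), its partition answers the whole batch. There are $O(\sqrt m)$ batches.

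(2) Use batches of at most $\lfloor m^{\gamma/2}/4\rfloor$ pairs. For large $m$, the total weight of $P_4$ is at most $n^\gamma$. There are $O(m^{1-\gamma/2})$ batches, and (4.1) applies to each.

(3) Use a single batch. The total weight of $P_3$ is $O(m^4)$. Apply (4.2) and (4.1). ∎

### 4.2. Reduction from Triangles

Consider a tripartite graph whose three parts are indexed by $a,i,j\in\{1,\dots,N\}$. Define the level of $(x,y,z)\in\mathbb Z^3$ to be $x+y+z$, and put $R=8N+6$. Take the following lattice segments, which we call *wires*:

* $S_a$: the points $(x,2a,0)$ of levels 0 to $R$;
* $I_i$: the points $(2i,y,2)$ with $2\le y\le4N$;
* $J_j$: the points $(x,2N+2j,4)$ with $2\le x\le4N$;
* $T_a$: the points $(2N+2a,y,6)$ of levels 0 to $R$.

Add one point for every edge of the graph:

$$(2i,2a,1)\text{ for }ai,\qquad(2i,2N+2j,3)\text{ for }ij,\qquad(2N+2a,2N+2j,5)\text{ for }ja.$$

Call this poset $Q$. Only the wires $S_a$ and $T_a$ reach levels 0 and $R$. Let $S_a$ run from $s_a$ to $t'_a$, and let $T_a$ run from $s'_a$ to $t_a$.

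A full chain moves by positive unit steps. Within a plane of even $z$ it stays in one wire, because wires are at least two apart. In a plane of odd $z$ it has at most one point. Hence $Q$ is guarded with $N$ queries, and the guards are the wires $S_a$ and $T_a$.

A full chain from $s_a$ to $t_a$ passes through three edge points, which represent edges $ai$, $ij$ and $ja$. Conversely, a triangle $aij$ gives such a chain along $S_a,I_i,J_j,T_a$. So a full chain from $s_a$ to $t_a$ exists exactly when $a$ lies in a triangle.

To keep unit weights, we lengthen the wires. Take $q=N$ in (3.1). Prolong $S_a$ by $\alpha_a$ points at its lower end and $\beta_a$ points at its upper end. Prolong $T_a$ by $\beta_a$ points at its lower end and $\alpha_a$ points at its upper end. Call the result $Q^+$.

Let $k=2a-1$. Level $-\alpha_a$ has exactly $k$ points, which lie on the wires through the first elements of an $a$-linkage. Lower levels meet only these wires. The same holds for level $R+\alpha_a$, the higher levels, and the last elements. All levels in between have at least $k$ points.

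An $a$-linkage of $Q$, prolonged along the wires, therefore attains $b_k(Q^+)$. Conversely, if $k$ disjoint chains attain $b_k(Q^+)$, each meets every level from $-\alpha_a$ to $R+\alpha_a$. In this range they move by unit steps, so outside $Q$ they follow wires. They thus restrict to an $a$-linkage of $Q$. By Lemma 3.2, $\hat d_k(Q^+)=b_k(Q^+)$ exactly when $a$ lies in a triangle.

The set $Q^+$ has $O(N^2)$ points and fits in a box of size $O(N)\times O(N)\times7$. We obtain:

**Theorem 4.2** Let $c\ge1$. Suppose that the Greene-Kleitman partition of every $n$-point subset of $\mathbb Z^2\times\{0,\dots,6\}$ can be computed in $O(n^c)$ time. Then triangles in $N$-vertex graphs can be detected in $O(N^{2c})$ time.

Thus an almost linear algorithm would detect triangles in almost quadratic time. Any exponent below $3/2$ would give subcubic Boolean matrix multiplication through the reduction of [VaWi18]. This does not rule out such an exponent for algorithms that themselves use fast matrix multiplication.

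A similar statement holds in the explicit input model of [Co93].

**Theorem 4.3** Let $c\ge2$, and let posets be given by their order matrices. An $O(n^c)$ algorithm for the weighted cofamily sequence at height four detects triangles in $O(N^c)$ time. An $O(n^c)$ algorithm for the Greene-Kleitman partition detects triangles in $O(N^{c+1/2})$ time.

*Proof.* Take a batch of $q$ vertices $a$, and form four levels. The extreme levels are as in Section 3. The middle levels contain the vertices $i$ and the vertices $j$, respectively, together with private interior elements for the $2q$ guards.

Between consecutive levels, use the relations along the guards, and use $s_a<i$, $i<j$ and $j<t_a$ for the corresponding edges. Make all elements two or more levels apart comparable. This is a guarded poset with $O(N)$ elements, and its full chains from $s_a$ to $t_a$ are the triangles through $a$.

For the first claim, apply Theorem 3.3 with $q=N$. For the second, take $O(\sqrt N)$ batches with $q\le\lceil\sqrt N\rceil$, and apply the chain expansion. Each expanded poset has $O(N)$ elements. ∎

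## 5. Lower Bounds for the Family Sequence

Conjugacy fails for weighted posets, so the weighted family sequence needs its own construction. We use long chains called *rods*. From bottom to top, a rod consists of a *lower store*, a *middle* and an *upper store*. The weights force an optimal k-family to take the $k$ heaviest elements of every rod. As $k$ grows, the numbers taken from the lower stores spell out the vectors $u_1,u_2,\dots$ in turn.

Fix an instance $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^L$. Define $\alpha_a$ and $\beta_a$ by (3.1) with $q=N$. Let $o_a$ be the number of vectors $v_j$ orthogonal to $u_a$. Recall that a set is a k-family exactly when it has no chain of $k+1$ elements.

### 5.1. Posets of Dimension Three

Put $\Lambda=N+1$. We use rods $C_0,\dots,C_L$ and a chain $E=\{e_1,\dots,e_N\}$ of elements of weight 1. Every middle has $2N$ elements of weight $\Lambda(2N+1)$, numbered upward from 1.

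For each $a$, every rod has one element in each of its stores. These two elements have weights $\Lambda\alpha_a$ and $\Lambda\beta_a$. In $C_c$ with $c\ge1$, the heavier one is in the lower store exactly when $u_a[c]=1$. In $C_0$ it is always in the upper store.

The first two coordinates are $(c,L+1-c)$ on $C_c$ for $c\ge1$. They are $(L+1,L+1)$ on $E$ and $(L+2,L+2)$ on $C_0$. The third coordinate is the position in the following list.

1. The lower store of $C_0$, then its middle elements 1 and 2.
2. The lower stores of $C_1,\dots,C_L$.
3. For $j=1,\dots,N$ in turn:
   * (i) middle element $2j-1$ of each $C_c$ with $c\ge1$ and $v_j[c]=1$;
   * (ii) the element $e_j$;
   * (iii) middle elements $2j+1$ and $2j+2$ of $C_0$ if $j<N$, or its upper store if $j=N$;
   * (iv) the remaining middle elements $2j-1$ of $C_1,\dots,C_L$, then all their middle elements $2j$.
4. The upper stores of $C_1,\dots,C_L$.

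Every chain of this poset follows the list. It has a part in a single rod $C_c$ with $c\ge1$, then a part in $E$, then a part in $C_0$. Any of these parts may be empty.

Fix $a$, and let $k=2N+2a-1$. Let $F_a$ consist of the $k$ heaviest elements of every rod.

**Lemma 5.1** $d_k=w(F_a)+o_a$.

*Proof.* The set $F_a$ contains all middles. It contains $a-1+u_a[c]$ elements of the lower store of $C_c$ for $c\ge1$, and $a$ elements of the upper store of $C_0$. Therefore

$$\#\{p\in F_a\cap C_c:p<e_j\}=a+2j-3+u_a[c]+v_j[c], \tag{5.1}$$

$$\#\{p\in F_a\cap C_0:p>e_j\}=2N-2j+a. \tag{5.2}$$

If $v_j$ is not orthogonal to $u_a$, these counts give a chain of $k+1$ elements in $F_a\cup\{e_j\}$.

Let $F$ consist of $F_a$ and every $e_j$ for which $v_j$ is orthogonal to $u_a$. We show that each chain in $F$ has at most $k$ elements.

* A chain within one rod has at most $k$ elements by definition.
* Suppose the chain meets $E$, first at $e_j$ and last at $e_{j'}$. By (5.1) and (5.2), its size is at most $(a+2j-2)+(j'-j+1)+(2N-2j'+a)\le k$.
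* Suppose the chain meets two rods and avoids $E$. Its first element in $C_0$ is listed in step (iii) for some $j$. So $e_j$ lies between its two parts, and its size is at most $(a+2j-1)+(2N-2j+a)=k$.

Thus $d_k\ge w(F_a)+o_a$.

Any k-family meets each rod in at most $k$ elements. If it differs from $F_a$ on the rods, it loses at least $\Lambda$ there, which exceeds the weight of $E$. So an optimal k-family agrees with $F_a$ on the rods. It can then contain only the $o_a$ elements of $E$ already counted. ∎

The poset has $n=O(NL)$ elements and width at most $L+2$. Its total weight is $O(N^3L)$, and in fact at most $n^3$. The numbers $w(F_a)$ are prefix sums, so the family sequence reveals every $o_a$. Taking $L=\lceil\kappa\log N\rceil$ gives:

**Theorem 5.2** Assume SETH. For no $\varepsilon>0$ can the family sequence of a poset of dimension three with $W\le n^3$ be computed in $O(n^{2-\varepsilon})$ time.

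### 5.2. Posets of Bounded Width

To make the width constant, we let a pair of rods carry a whole block of bits.

Split the coordinates into $g$ blocks of length $\lceil L/g\rceil$, padding with zeros. Number the $R=2^{\lceil L/g\rceil}$ possible contents of a block from 1 to $R$. Let $\rho_{a,c}$ be the number of block $c$ of $u_a$. Put $\chi_{j,c}(\rho)=1$ if content $\rho$ shares a 1 with block $c$ of $v_j$, and put $\chi_{j,c}(\rho)=0$ otherwise.

The poset is built from three kinds of chains.

**The chain $E$.** It consists of $e_1<\dots<e_N$, each of weight 1.

**The chains $K_{j,c}$.** For $1\le j\le N$ and $1\le c\le g$, the chain $K_{j,c}$ has a lower and an upper half of $R$ elements each. For each $\rho$, each half has one element. These two elements have weights $(N+1)(2R-2\rho+2)$ and $(N+1)(2R-2\rho+1)$. The heavier one is in the lower half exactly when $\chi_{j,c}(\rho)=1$.

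**The rods $C_0$, $C_c^-$ and $C_c^+$, for $1\le c\le g$.** Let $\Lambda$ be one more than the total weight so far. Every middle has $M=2RN+1$ elements of weight $\Lambda(2N+1)$. For each $a$, every rod has $2R$ elements in each store. Half of these $4R$ elements have weight $\Lambda\alpha_a$, and the others have weight $\Lambda\beta_a$. Exactly $R+\delta$ of the heavier ones are in the lower store, where $\delta=0$ for $C_0$ and $\delta=\pm\rho_{a,c}$ for $C_c^\pm$.

Write $C[i]$ for middle element $i$ of a rod $C$, and put $m_j=2Rj$. The order is generated by the chains above and by the relations

$$C_c^-[m_j]<K_{j,c}<C_c^+[m_j],\qquad K_{j,c}<K_{j+1,c},$$

$$(\text{lower half of }K_{j,c})<e_j<C_0[m_j+1].$$

Each relation needs just one arc, so the generating graph has $O(n)$ arcs. It is acyclic, since arcs between different kinds of chains follow the order $C^-,K,E,C_0,C^+$. The poset has $n=O(gRN)$ elements and is covered by $3g+2$ chains.

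Fix $a$. Put $k=M+4R(a-1)+2R$ and $\tau=2R(a-1)+R$, and write $\rho_c$ for $\rho_{a,c}$. Let $F_a$ consist of the $k$ heaviest elements of every rod and the $2\rho_c-1$ heaviest elements of every $K_{j,c}$. These sets are unique.

**Lemma 5.3** $d_k=w(F_a)+o_a$.

*Proof.* The set $F_a$ contains $\tau+\delta$ elements of the lower store of each rod. It contains $\rho_c-1+\chi_{j,c}(\rho_c)$ elements of the lower half of $K_{j,c}$.

Let $F$ consist of $F_a$ and every $e_j$ with $\chi_{j,c}(\rho_c)=0$ for all $c$. There are $o_a$ such elements. Define labels $h$ as follows.

* On a rod, $h(p)$ is the number of elements of $F$ in that rod up to and including $p$.
* On $K_{j,c}$, $h(p)$ is $\tau+m_j-\rho_c$ plus the corresponding count in $K_{j,c}$.
* On $E$, $h(e_j)=\tau+m_j$.

Then $h(C_c^\pm[m_j])=\tau+m_j\pm\rho_c$ and $h(C_0[m_j+1])=\tau+m_j+1$. The top of $K_{j,c}$ has label $\tau+m_j+\rho_c-1$, which is less than $\tau+m_{j+1}-\rho_c$. The top of its lower half has label $\tau+m_j-1+\chi_{j,c}(\rho_c)$.

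Hence $h$ never decreases along a generating arc, and it strictly increases along every arc entering $F$. On $F$ its values lie in $\{1,\dots,k\}$. So $F$ is a k-family.

Now take an optimal k-family. By the choice of $\Lambda$, it agrees with $F_a$ on the rods. If it has $x$ elements in $K_{j,c}$, it has a chain through $C_c^-$, $K_{j,c}$ and $C_c^+$ of size

$$(\tau+m_j-\rho_c)+x+(k-\tau-m_j-\rho_c+1).$$

Thus $x\le2\rho_c-1$. Any disagreement with $F_a$ on $K_{j,c}$ therefore loses at least $N+1$, which exceeds the weight of $E$. So the family agrees with $F_a$ outside $E$.

If it contains $e_j$, it has a chain through $C_c^-$, the lower half of $K_{j,c}$, $e_j$ and $C_0$ of size $k+\chi_{j,c}(\rho_c)$. Therefore $\chi_{j,c}(\rho_c)=0$ for every $c$. ∎

**Theorem 5.4** Assume SETH. For every $\varepsilon>0$ there is a constant $w_0$ such that the family sequence of posets of width at most $w_0$, with polynomially bounded weights, cannot be computed in $O(n^{2-\varepsilon})$ time. This holds when the poset is given by an acyclic graph with $O(n)$ arcs and a partition into $w_0$ chains.

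*Proof.* Assume $\varepsilon<1$. Take the constant $\kappa$ that SETH provides for $\varepsilon/2$, and choose an integer $g\ge4\kappa/\varepsilon$. Put $w_0=3g+2$. The construction has $n=O(N^{1+\kappa/g})$ and $W=O(n^4)$. By Lemma 5.3, an $O(n^{2-\varepsilon})$ algorithm would find every $o_a$ in $O(N^{2-\varepsilon/2})$ time. ∎

## 6. Applications

The lower bounds carry over to two of the applications considered in [Co93]. Weights are again polynomially bounded.

### 6.1. Colorable Subgraphs

The k-families of a poset are the $k$-colorable vertex sets of its comparability graph. Under SETH, their maximum weights for all $k$ need $n^{2-o(1)}$ time when the graph is given by a representation of dimension three (Theorem 5.2).

The k-cofamilies of an interval order are the $k$-colorable vertex sets of its interval graph. Equivalently, they are the sets of jobs with fixed start and end times that fit on $k$ machines. Under the Cycle Hypothesis, finding the best profit for every number of machines needs $n^{2-o(1)}$ time (Theorem 4.1(3)).

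### 6.2. Choosing the Number of Routing Layers

Consider a channel in which every net has terminals on both edges [CoLi91, Co93]. A set of nets fits in one planar layer exactly when it is a chain under the relation "lies entirely to the left on both edges."

Every interval order arises in this way with four terminals per net. Separate coincident interval endpoints, placing right ends before left ends. Then put terminals at both ends of each interval, on both edges of the channel.

Under the Cycle Hypothesis, tabulating the maximum routable weight against the number of layers therefore needs $n^{2-o(1)}$ time for $n$ nets. Nets with two terminals give posets of dimension two, and our reductions do not cover that case.
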